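# Limits of Exact Recovery of Pairwise Interaction Tensors with Dependent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lyu, King and Xu showed that a weighted sum of nuclear norms recovers an incoherent pairwise interaction tensor of side $n$ and rank $r$ from $O(nr\log^2 n)$ uniformly sampled entries. We ask how far this guarantee extends when the three indices of an observation are dependent, while each pair of indices is uniform up to a constant factor.

First, for arbitrarily large $r$ and suitable $n\ge r^6$, we construct instances on which their program needs $\Omega(nr^2)$ observations. So does every convex objective that depends only on the singular values of the three components. The instances have optimally incoherent singular subspaces, exactly uniform pairs, and conditional maximal correlations below any fixed $\lambda>0$. Thus the joint incoherence parameter, which is known to be unnecessary for matrix completion, is necessary here.

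Second, we prove a recovery guarantee for every $\lambda<1/2$. It matches our lower bound up to a factor depending on $\lambda$ when the joint incoherence parameter is at least $\log n$. Finally, we show that at $\lambda=1/2$ recovery can be impossible for every algorithm, and we determine the corresponding boundary for three unequal positive correlation bounds.

## 1 Introduction

A pairwise interaction tensor describes a rating, indexed for instance by a user, a movie and a month, as a sum of three low-rank effects:
$$T_{ijk}=A_{ij}+B_{jk}+C_{ki}. \tag{1}$$
Chen, Lyu, King and Xu [4] proved that a convex program recovers such a tensor from
$$O\big(\max\{\mu_1^2,\mu_0\}\,rn\log^2n\big)$$
uniformly sampled entries. Here $\mu_0$ and $\mu_1$ are the standard and the joint incoherence parameters.

Two improvements look plausible. One is to remove $\mu_1^2$, which can be as large as $r$ even when $\mu_0=1$. For matrices this has been done [5, 10, 15]. The other is to weaken the sampling assumption, since the month in which a user watches a movie depends on both. Each term of Eq. (1) involves only two indices, so one might expect uniformity of each pair of indices to suffice. Every one of the three matrices is then sampled exactly as in matrix completion.

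In this paper, we show that these two improvements cannot be combined, and we determine how far the second can go. We measure dependence by the maximal correlation $\lambda$ of two indices given the third. For every $\lambda>0$, we construct pairwise uniform distributions under which the program needs $\Omega(\lambda^2\mu_1^2rn)$ observations. The construction covers the range $16/\lambda^2\le\mu_1^2\le r\le n^{1/6}$, subject to divisibility conditions, and no choice of weights avoids it.

In the other direction, for each fixed $\lambda<1/2$, the program succeeds with $O((\mu_1^2+\mu_0\log^2n)rn)$ observations. It does not need to know the distribution, and some entries may have probability zero. The difficulty is that inverting the covariance of the observations controls a dual certificate only in mean square, whereas recovery needs entrywise control. We obtain this control from an $L^1$ inequality.

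The constant $1/2$ is optimal. At $\lambda=1/2$, a nonzero incoherent tensor with components of rank two can vanish on every observable entry.

## 2 Recovering pairwise interaction tensors with dependent attributes

This section recalls the program, defines the sampling model and states our results.

**The convex program.** We write $\mathcal T=\mathrm{Pair}(\mathbf A,\mathbf B,\mathbf C)$ for the $n_1\times n_2\times n_3$ tensor in Eq. (1), and we assume $n=\max_a n_a\ge3$. Let $\mathcal S$ be the space of triples in which the column sums of the first matrix are all equal and those of the other two are zero. By [4, Proposition 1], each pairwise interaction tensor has exactly one representation in $\mathcal S$. Given the entries on a set $\Omega$, the program of [4] is
$$\begin{aligned}\underset{(\mathbf X,\mathbf Y,\mathbf Z)\in\mathcal S}{\text{minimize}}\quad&\sqrt{n_3}\|\mathbf X\|_*+\sqrt{n_1}\|\mathbf Y\|_*+\sqrt{n_2}\|\mathbf Z\|_*\\ \text{subject to}\quad&X_{ij}+Y_{jk}+Z_{ki}=T_{ijk},\quad(i,j,k)\in\Omega.\end{aligned}\tag{2}$$

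**Sampling model.** The set $\Omega$ consists of $m$ independent draws of $x=(x_1,x_2,x_3)$ from a distribution $\pi$. Throughout, $\{a,b,c\}=\{1,2,3\}$. We call $\pi$ *$\kappa$-balanced* if
$$\kappa^{-1}\le n_an_b\Pr[x_a=u,\ x_b=v]\le\kappa\qquad\text{for all }a\ne b\text{ and all }u,v.$$
When $\kappa=1$, we call it *pairwise uniform*.

**Recoverability: incoherence.** Consider an $n_a\times n_b$ matrix of rank $r$ with singular value decomposition $\mathbf U\Sigma\mathbf V^T$. For $\mu_0,\mu_1\ge1$, it is *$(\mu_0,\mu_1)$-incoherent* if the following hold.

A0. The squared row norms of $\mathbf U$ and $\mathbf V$ are at most $\mu_0r/n_a$ and $\mu_0r/n_b$, respectively.

A1. The entries of $\mathbf U\mathbf V^T$ have magnitude at most $\mu_1\sqrt{r/(n_an_b)}$.

**Recoverability: dependence.** The maximal correlation of random variables $\xi,\zeta$ is the supremum of $\mathrm{Cov}(f(\xi),g(\zeta))$ over functions of variance at most one. For $\boldsymbol\lambda=(\lambda_1,\lambda_2,\lambda_3)$, we call $\pi$ *$\boldsymbol\lambda$-dependent* if, given any value of $x_c$, the maximal correlation of $x_a$ and $x_b$ is at most $\lambda_c$. Let $\gamma=\gamma(\boldsymbol\lambda)\le1$ be the smallest eigenvalue of
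$$\begin{pmatrix}1&-\lambda_3&-\lambda_2\\-\lambda_3&1&-\lambda_1\\-\lambda_2&-\lambda_1&1\end{pmatrix}.$$
Then $\gamma>0$ exactly when $\lambda_1^2+\lambda_2^2+\lambda_3^2+2\lambda_1\lambda_2\lambda_3<1$. If all three bounds equal $\lambda$, then $\gamma=1-2\lambda$.

**A lower bound under weak dependence.** Our main result shows that joint incoherence matters however small the fixed correlation bound is.

**Theorem 1.** *Let $0<\lambda\le1$. Let $s,r$ be powers of two with $16/\lambda^2\le s\le r$, and let $n\ge r^6$ be a multiple of $2r^2$. There exist a pairwise uniform, $(\lambda,\lambda,\lambda)$-dependent distribution on $[n]^3$ and a $(1,\sqrt s)$-incoherent matrix $\mathbf M$ of rank $r$, with $(\mathbf M,\mathbf M,\mathbf M)\in\mathcal S$, such that the following holds for $\mathcal T=\mathrm{Pair}(\mathbf M,\mathbf M,\mathbf M)$. If*
$$m\le10^{-4}\lambda^2\,s\,r\,n,$$
*then with probability at least $0.99$, the triple $(\mathbf M,\mathbf M,\mathbf M)$ is not a minimizer of Eq. (2). On the same event, it is not the unique minimizer over the feasible set of any convex objective that depends only on the singular values of $\mathbf X$, of $\mathbf Y$ and of $\mathbf Z$.*

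Taking $s=r$ gives a lower bound of order $nr^2$ in a model with $O(nr)$ parameters. The last assertion covers weights tuned with knowledge of $\mathcal T$ and $\Omega$. It also covers the objective with added Frobenius terms that the algorithm of [4] minimizes.

**A matching upper bound.** Theorem 1 identifies the full cost of dependence, apart from constants and logarithms, as long as $\gamma$ is positive and fixed.

**Theorem 2.** *Let $\pi$ be $\kappa$-balanced and $\boldsymbol\lambda$-dependent with $\gamma>0$. Let $(\mathbf A,\mathbf B,\mathbf C)\in\mathcal S$ consist of $(\mu_0,\mu_1)$-incoherent matrices of rank at most $r$. There is a universal constant $c_0$ such that, if*
$$m\ge c_0\,\kappa^3\gamma^{-4}\big(\mu_1^2+\mu_0\log^2n\big)\,rn,$$
*then $(\mathbf A,\mathbf B,\mathbf C)$ is the unique minimizer of Eq. (2) with probability at least $1-n^{-3}$.*

Fix $0<\lambda<1/2$ and $\kappa=\mu_0=1$. For parameters as in Theorem 1 with $\mu_1^2=s\ge\log^2n$, the worst-case sample complexity of Eq. (2) is therefore $\Theta_\lambda(\mu_1^2rn)$, with no logarithmic gap.

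**The boundary of recoverability.** The condition $\gamma>0$ cannot be relaxed for any algorithm.

**Theorem 3.** *Let $\boldsymbol\lambda\in(0,1]^3$ satisfy $\gamma\le0$, and let $\kappa>1$. There are constants $r,\mu_0,\mu_1$ such that, for infinitely many $n$, some nonzero tensor $\mathrm{Pair}(\mathbf A,\mathbf B,\mathbf C)$ vanishes on the support of a $\kappa$-balanced, $\boldsymbol\lambda$-dependent distribution on $[n]^3$. Here $(\mathbf A,\mathbf B,\mathbf C)\in\mathcal S$ consists of $(\mu_0,\mu_1)$-incoherent matrices of rank at most $r$. If $\gamma<0$ or $\boldsymbol\lambda=(\frac12,\frac12,\frac12)$, one can take $\kappa=1$.*

All multiples of this tensor produce the same observations, so stable recovery is also impossible. The cost of the program already diverges as the boundary is approached.

**Proposition 1.** *There are $\boldsymbol\lambda$ with arbitrarily small $\gamma>0$ for which the following holds for infinitely many $n$. For some pairwise uniform, $\boldsymbol\lambda$-dependent distribution on $[n]^3$ and some $(1,\sqrt2)$-incoherent triple of rank two in $\mathcal S$, Eq. (2) fails with probability at least $0.9$ whenever $m\le n/(2500\gamma^2)$.*

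The constructions are described in Section 3. Complete proofs follow in the supplementary material.

**Related work.** After [4], pairwise interaction models were studied in tensor regression [12] and for nonconvex completion from uniform samples [16]. For matrices, Chen [5] removed joint incoherence, and Hariri [10] and Yan et al. [15] reached the optimal order $\mu_0rn\log n$. Chen also showed, assuming that planted clique is hard, that joint incoherence matters in low-rank plus sparse decomposition. Theorem 1 is unconditional, but it concerns a class of convex programs.

Salakhutdinov and Srebro [14] showed that nonuniform marginals hurt the nuclear norm, because small submatrices are cheap to fit. Our construction also exploits this cheapness. However, their remedy of reweighting by the marginals changes nothing when the marginals are uniform. Kueng and Gross [11] treated anisotropic measurements in sparse recovery, with an incoherence assumption that involves the inverse covariance. Dong and Ma [6] gave spectral conditions for mean-square extrapolation of additive models.

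The threshold $1/2$ is familiar from the vanishing theorems of Garland [8] and Żuk [17], where flat triangulations show that it is sharp. Its three-parameter form appears in Ershov and Jaikin-Zapirain [7]. Bader and Sauer [1] deduced $L^1$ coboundary expansion from property (T) for the covers of a fixed complex. Our Lemma 2 is a quantitative inequality of that kind, proved by Garland's method. Our certificate uses the golfing scheme of Gross [9] in the entrywise form of Recht [13].

## 3 Hard sampling distributions

We describe a distribution on $[n]^3$ by its density $\rho=n^3\pi$.

**Hiding the signal in a few slices.** For Theorem 1, let $\sigma$ be the power of two with
$$8/(\lambda^2s)\le\sigma<16/(\lambda^2s).$$
Note that $1/s\le\sigma<1$. Give each $i\in[n]$ a group $g_i\in[s]$, a label $h_i\in[r/s]$ and a sign $\epsilon_i$, and *flag* a fraction $\sigma$ of the indices. Since $2r^2$ divides $n$, we can arrange that, for uniform $i$, these four attributes are independent and the first three are uniform. With a Hadamard matrix $\mathsf H$ of order $r/s$, set
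$$M_{ij}=\mathbb 1[g_i=g_j]\,\epsilon_i\epsilon_j\,\mathsf H_{h_ih_j}.$$
Let $\Delta(i,j)=1$ if $g_i=g_j$, and let $\Delta(i,j)=-1/(s-1)$ otherwise. Define
$$\rho(x)=\begin{cases}\dfrac{s^2}{(s-1)(s-2)}\,\mathbb 1[g_{x_1},g_{x_2},g_{x_3}\text{ are distinct}]&\text{if no index is flagged},\\[2mm] 1+(\sigma^{-1}-1)\Delta(x_a,x_b)&\text{if only }x_c\text{ is flagged},\\[1mm] 1&\text{otherwise}.\end{cases}\tag{3}$$
Each entry of $\mathbf M$ is sampled at the usual rate, but every nonzero observation has a flagged index. The observations can therefore be fitted using only the flagged rows and columns, and we show that this costs less nuclear norm than the truth.

**An invisible tensor.** Let $3$ divide $n$, and set
$$\rho(i,j,k)=\tfrac32\,\mathbb 1[i+j+k\not\equiv0 \bmod 3],\qquad M_{ij}=\mathbb 1[i\equiv j\bmod 3]-\tfrac13.\tag{4}$$
This distribution is pairwise uniform, and its conditional maximal correlations equal $1/2$. The matrix $\mathbf M$ has rank two and is $(1,\sqrt2)$-incoherent. Three residues have nonzero sum precisely when exactly two of them coincide. Hence $\mathrm{Pair}(\mathbf M,\mathbf M,\mathbf M)$ vanishes on the support, which contains two thirds of all entries. For $n=3$, the support is the classical triangulation of the torus by $K_{3,3,3}$.

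For Theorem 3, we keep the rule that exactly one of the three pairs is marked, and we vary the probabilities of the three choices.

## 4 Conclusion

For distributions with balanced pairs and positive correlation bounds, the guarantee of [4] extends exactly to the region $\lambda_1^2+\lambda_2^2+\lambda_3^2+2\lambda_1\lambda_2\lambda_3<1$. In the parameter range of Theorem 1, its joint incoherence factor is then necessary for every convex spectral objective.

We have not determined the exact dependence on $\gamma$, which lies between $\gamma^{-2}$ and $\gamma^{-4}$, and we do not claim that the term $\mu_0\log^2n$ is optimal. It also remains open whether a different efficient method can avoid the factor $\mu_1^2$.

# Supplementary material

Let $\mathrm{av}$ denote uniform averaging over the indicated indices. Averaging Eq. (1) shows that the representation of $\mathcal T$ in $\mathcal S$ is
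$$\mathbf A=(\mathrm{av}_k-\mathrm{av}_{ik}+\mathrm{av}_{ijk})\mathcal T,\qquad\mathbf B=(\mathrm{av}_i-\mathrm{av}_{ij})\mathcal T,\qquad\mathbf C=(\mathrm{av}_j-\mathrm{av}_{jk})\mathcal T.\tag{5}$$
Each of these three operators is an orthogonal projection on tensors.

We also use the following consequence of the definition of maximal correlation. If a distribution on $[n]^2$ has uniform marginals and density matrix $\mathbf D$, then its maximal correlation is $\|\mathbf D-\mathbf 1\mathbf 1^T\|/n$, where $\|\cdot\|$ is the spectral norm.

## A Proofs of Theorem 1 and Proposition 1

**Lemma 1.** *Let $\pi$ be pairwise uniform on $[n]^3$, and let $\sigma n\ge1$ indices be flagged. Suppose that $\mathcal T$ vanishes at every point of the support that has no flagged index. Let $Q$ be the sum of $T_x^2$ over the $m$ draws. With probability at least $1-3m^3/n^4$, Eq. (2) has a feasible triple each of whose matrices has spectral norm at most $\sqrt{3Q}$ and nuclear norm at most $3\sqrt{\sigma nQ}$.*

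*Proof.* Each $x\in\Omega$ uses three matrix entries. Call such an entry *private* if no other point of $\Omega$ uses it. Distinct points share at most one entry. So if some point has two entries that are not private, there are three draws of which the first shares one entry with the second and another with the third. By pairwise uniformity, this has probability at most $3m^3/n^4$. Assume that it does not happen.

Every $x\in\Omega$ with $T_x\ne0$ has a flagged index. Two of its entries contain that index, and at least one of them is private. Put the value $T_x$ in one such private entry, and set all remaining entries to zero.

The resulting triple $\mathbf R$ fits every observation, and its total squared Frobenius norm is at most $Q$. Each of its matrices is supported on the union of the flagged rows and columns, so it has rank at most $2\sigma n$.

Now apply Eq. (5) to $\mathrm{Pair}(\mathbf R)$. This centers the columns of each matrix and adds a function of its row index. Each rank is thus at most $2\sigma n+1\le3\sigma n$. Since the operators are orthogonal projections, each new matrix has squared Frobenius norm at most $n^2\,\mathrm{av}_{ijk}\,\mathrm{Pair}(\mathbf R)_{ijk}^2\le3Q$. Both norm bounds follow. ∎

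### Proof of Theorem 1

We use the first construction of Section 3.

**The matrix.** Let $\mathbf U$ have the $r$ orthonormal columns $i\mapsto\sqrt{r/n}\,\epsilon_i\mathbb 1[g_i=g,h_i=h]$. Then
$$\mathbf M=\tfrac nr\,\mathbf U(\mathbf I_s\otimes\mathsf H)\mathbf U^T.$$
So $\mathbf M$ has $r$ nonzero singular values, all equal to $\nu=n/\sqrt{rs}$. Each row of $\mathbf U$ has squared norm $r/n$, and the entries of $\mathbf M/\nu$ have magnitude at most $\sqrt{rs}/n$. Hence $\mathbf M$ is $(1,\sqrt s)$-incoherent. The signs make its column sums zero.

**The marginals.** The function in Eq. (3) is nonnegative because $\sigma\ge1/s$. Fix $i,j$ and average over $k$. If neither $i$ nor $j$ is flagged, the result is
$$(1-\sigma)\big(1-\Delta(i,j)\big)+\sigma\big(1+(\sigma^{-1}-1)\Delta(i,j)\big)=1.$$
Otherwise the result is also $1$, since $\Delta$ averages to zero over the group of either argument. By symmetry, $\rho$ is a pairwise uniform density.

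**The correlations.** By symmetry, it suffices to condition on $x_3=k$. The mean square of $\Delta$ and the quantity $\|\Delta\|/n$ both equal $1/(s-1)$. If $k$ is not flagged, then
$$\frac{\|\rho(\cdot,\cdot,k)-\mathbf 1\mathbf 1^T\|_F^2}{n^2}\le\frac{3s-2}{(s-1)(s-2)}+\frac{2}{\sigma(s-1)}\le\frac8{\sigma s}\le\lambda^2.$$
The two terms come from the pairs $(i,j)$ with no flag and with one flag.

If $k$ is flagged, then $\rho(\cdot,\cdot,k)-\mathbf 1\mathbf 1^T$ is a submatrix of $(\sigma^{-1}-1)\Delta$ padded with zeros. Its spectral norm is at most $n/(\sigma(s-1))\le\lambda n$. In both cases the maximal correlation is at most $\lambda$.

**A cheaper feasible triple.** The tensor vanishes when the three groups are distinct, so Lemma 1 applies. Moreover, $|T_x|\le3$ and $\Pr[T_x\ne0]\le3/s$.

Put $m_0=10^{-4}\lambda^2srn$. By the Chernoff bound, at most $6m_0/s$ draws have $T_x\neq0$, except with probability $e^{-m_0/s}$. In that case $Q\le54m_0/s$. Since $n\ge r^6\ge16^6$ and $\lambda^2r\ge16$, we have $e^{-m_0/s}+3m_0^3/n^4<0.01$.

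With probability at least $0.99$, each matrix $\mathbf N$ of the triple in Lemma 1 therefore satisfies
$$\|\mathbf N\|^2\le rn\le\nu^2,\qquad\|\mathbf N\|_*^2\le9\cdot\frac{16n}{\lambda^2s}\cdot\frac{54m_0}{s}=0.7776\,(r\nu)^2.$$
As $\|\mathbf M\|_*=r\nu$, the true triple is not a minimizer of Eq. (2).

For the last assertion, note that the singular value vector of $\mathbf N$ lies in the polytope $\{z:\|z\|_\infty\le\nu,\ \|z\|_1\le r\nu\}$. Every vertex of this polytope has exactly $r$ nonzero entries, each equal to $\pm\nu$. Thus $\mathbf N$ is a convex combination of matrices with the same singular values as $\mathbf M$. The feasible triple is then a convex combination of triples of such matrices. By convexity, its objective value is at most that of $(\mathbf M,\mathbf M,\mathbf M)$, from which it differs. ∎

### Proof of Proposition 1

Fix a rational $\sigma\in(0,1)$, and flag $\sigma n$ indices, spread equally over the residues modulo $3$. Take $\mathbf M$ and $\rho$ from Eq. (4), but set $\rho(i,j,k)=1$ whenever $i$ is flagged.

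This density is pairwise uniform. Given $j$ or $k$, the change sets to zero a fraction $\sigma$ of each type of row in the centered density matrix. The density is therefore $\boldsymbol\lambda$-dependent with
$$\boldsymbol\lambda=\tfrac12\big(1,\sqrt{1-\sigma},\sqrt{1-\sigma}\big),\qquad\gamma=\tfrac14\big(3-\sqrt{9-8\sigma}\big)\in[\sigma/3,\sigma/2].$$

Lemma 1 applies to $\mathcal T=\mathrm{Pair}(\mathbf M,\mathbf M,\mathbf M)$, and $\mathbb E\,T_x^2=2\sigma/3$. By Markov's inequality, $Q\le40\sigma m/3$ with probability at least $0.95$. For large $n$ we also have $3m^3/n^4\le0.05$. On both events, each of the three feasible matrices has squared nuclear norm at most
$$120\sigma^2nm\le1080\gamma^2nm<\tfrac49n^2=\|\mathbf M\|_*^2.\qquad∎$$

## B Proof of Theorem 2

### B.1 An $L^1$ inequality

We write a triple as $H=(H_{12},H_{23},H_{31})$. Sums over $ab$ run over $12,23,31$. Inside expectations, $H_{ab}$ means $H_{ab}(x_a,x_b)$, and we set $H_{ba}=-H_{ab}$.

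**Lemma 2.** *Let $\pi$ be as in Theorem 2. Every pairwise interaction tensor $\mathcal T$ has a representation $\mathcal T=\mathrm{Pair}(H)$ with*
$$\sum_{ab}\mathbb E|H_{ab}|\le5000\,\gamma^{-2}\,\mathbb E|T_x|.$$

*Proof.* Choose a representation minimizing $D=\sum_{ab}\mathbb E|H_{ab}|$, and put $\delta=\mathbb E|T_x|$. Regard the three index sets as disjoint, with union $V$. For any $g:V\to\mathbb R$, the triple $H_{ab}+g(x_a)-g(x_b)$ also represents $\mathcal T$. We will assign a distribution function to each index and obtain $g$ from its quantiles.

In this proof, norms and inner products are those of $L^2(\mathbb R)$. Write $F^h(t)=F(t-h)$ and $\Theta=\mathbb 1_{[0,\infty)}$.

**Step 1: smoothing.** Put $\theta=1/17$ and $\eta=\theta\gamma^{3/2}$. For each $c$ and each $v$ in the $c$-th index set, consider the equation
$$(2+\eta)F_v=\eta\Theta+\sum_{a\ne c}\mathbb E\big[F_{x_a}^{H_{ac}}\mid x_c=v\big].$$
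These are the fixed point equations of a contraction on $(\Theta+L^2)^V$, with the maximum of the $L^2$ distances as metric. The contraction preserves the closed set of families of distribution functions. Hence the solution $(F_v)$ is such a family.

Set $f_v=F_v-\Theta$ and $u_{ac}=F_{x_a}^{H_{ac}}-F_{x_c}$. Then $u_{ca}=-u_{ac}^{H_{ca}}$, and
$$\mathbb E[u_{ac}+u_{bc}\mid x_c]=\eta f_{x_c}.\tag{6}$$
Define
$$e_c^2=\mathbb E\|u_{ab}\|^2,\qquad\mathcal E=\sum_ce_c^2,\qquad\mathcal R=\sum_c\mathbb E\|f_{x_c}\|^2.$$
Take the inner product of Eq. (6) with $f_{x_c}$, take expectations and sum over $c$. Since $\|\Theta^h-\Theta\|^2=|h|$, we obtain
$$\eta\mathcal R=\sum_{ab}\mathbb E\big\langle u_{ab},f_{x_b}-f_{x_a}^{H_{ab}}\big\rangle=\sum_{ab}\mathbb E\big\langle u_{ab},\Theta^{H_{ab}}-\Theta-u_{ab}\big\rangle\le\sqrt{\mathcal ED}.\tag{7}$$

**Step 2: using the correlation bounds.** Given $x_c$, the functions $u_{ac}$ and $u_{bc}$ depend only on $x_a$ and $x_b$, respectively. By Eq. (6), their conditional means have inner product at most $\eta^2\|f_{x_c}\|^2/4$. Applying the correlation bound at each $t$, followed by Cauchy–Schwarz, gives
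$$\mathbb E\|u_{ac}-u_{bc}\|^2\ge e_a^2+e_b^2-2\lambda_ce_ae_b-\tfrac{\eta^2}2\,\mathbb E\|f_{x_c}\|^2.$$

On the other hand, $\|u_{ac}-u_{bc}\|=\|F_{x_a}^{H_{ac}+H_{cb}}-F_{x_b}\|$, and $H_{ac}+H_{cb}$ differs from $H_{ab}$ by $\pm T_x$. Every distribution function satisfies $\int|F^h-F|=|h|$, and squaring is $2$-Lipschitz on $[-1,1]$. Therefore
$$\mathbb E\|u_{ac}-u_{bc}\|^2\le e_c^2+2\delta.$$

Summing over $c$ and using the definition of $\gamma$ and Eq. (7), we get
$$\gamma\mathcal E\le6\delta+\tfrac\eta2\sqrt{\mathcal ED}\le6\delta+\tfrac\gamma2\mathcal E+\frac{\eta^2D}{8\gamma}.$$
Thus
$$\mathcal E\le12\delta/\gamma+\theta^2\gamma D/4.\tag{8}$$

**Step 3: rounding.** Let $\psi$ clip a number to $[\frac14,\frac34]$. For distribution functions $F,G\in\Theta+L^2$ with quantile functions $F^{-1},G^{-1}$, we claim that
$$\int_{1/4}^{3/4}|F^{-1}-G^{-1}|\,dq=\int_{\mathbb R}|\psi(F)-\psi(G)|\,dt\le8\|G-\Theta\|\,\|F-G\|+2\|F-G\|^2.$$
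The equality computes one area in two ways. For the inequality, the set where $\frac18<G<\frac78$ has measure at most $64\|G-\Theta\|^2$, and Cauchy–Schwarz on this set gives the first term. Elsewhere,
$$|\psi(F)-\psi(G)|\le(|F-G|-\tfrac18)_+\le2|F-G|^2.$$

Now take $g(v)=F_v^{-1}(q)$, with a single $q$ uniform in $[\frac14,\frac34]$. Apply the claim to $F=F_{x_a}^{H_{ab}}$ and $G=F_{x_b}$. The minimality of $D$ and Cauchy–Schwarz give
$$D\le16\sqrt{\mathcal{RE}}+4\mathcal E.\tag{9}$$

Suppose that $D>0$ and $\delta\le\theta^2\gamma^2D/16$. Then Eq. (8) gives $\mathcal E\le\theta^2\gamma D$, and Eq. (7) gives $\mathcal R\le D/\gamma$. By Eq. (9), $D\le(16\theta+4\theta^2)D<D$, a contradiction. Hence $D\le16\cdot17^2\,\delta/\gamma^2$. ∎

### B.2 Bounded dual functions and concentration

For triples, define
$$\langle H,H'\rangle=\sum_{ab}\frac{\operatorname{tr}(H_{ab}^TH'_{ab})}{n_an_b},\qquad\|H\|_{\rm nuc}=\sum_{ab}\frac{\|H_{ab}\|_*}{\sqrt{n_an_b}},\qquad\|H\|_{\rm op}=\max_{ab}\frac{\|H_{ab}\|}{\sqrt{n_an_b}}.$$
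These two norms are dual, and the objective of Eq. (2) is $\sqrt{n_1n_2n_3}\,\|\cdot\|_{\rm nuc}$. Let $\|H\|_\infty$ be the largest magnitude of an entry. Its dual $\|H\|_1$ is the sum of the mean absolute entries of the three matrices.

For a matrix position $e$, let $\phi_e$ be the triple with $\langle\phi_e,H\rangle=H(e)$. Let $\phi_x$ be the sum of $\phi_e$ over the three positions used by $x$, so that $\langle\phi_x,H\rangle=\mathrm{Pair}(H)_x$.

In each block, let $\mathbf U,\mathbf V$ be the singular vectors of the true matrix. Define $\mathcal P^\perp$ blockwise by $\mathbf N\mapsto(\mathbf I-\mathbf{UU}^T)\mathbf N(\mathbf I-\mathbf{VV}^T)$, and let $\mathcal P$ be the complementary orthogonal projection. Condition A0 gives
$$\langle\mathcal P\phi_e,\mathcal P\phi_e\rangle\le\mu_0r(n_a+n_b)\le2\mu_0rn.\tag{10}$$

**Lemma 3.** *Put $L=35000\,\kappa/\gamma^2$. For every triple $Z$, there is a function $y$ with $|y|\le L\|Z\|_\infty$ such that*
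$$\langle Z,H\rangle=\mathbb E\big[y(x)\langle\phi_x,H\rangle\big]\qquad\text{for all }H\in\mathcal S.$$

*Proof.* Let $H\in\mathcal S$ and $\mathcal T=\mathrm{Pair}(H)$, and let $H'$ be the representation from Lemma 2. By Eq. (5) and balancedness,
$$\|H\|_1\le7\,\mathrm{av}_{ijk}|T_{ijk}|\le7\|H'\|_1\le7\kappa\sum_{ab}\mathbb E|H'_{ab}|\le L\,\mathbb E|T_x|.$$
So $\mathcal T\mapsto\langle Z,H\rangle$ is a well-defined functional of norm at most $L\|Z\|_\infty$ on a subspace of $L^1(\pi)$. Extend it by the Hahn–Banach theorem. ∎

Below, $\lesssim$ hides universal constants.

**Lemma 4.** *Fix $y$ with $|y|\le1$. For $N$ independent draws, let*
$$W=\mathbb E[y(x)\phi_x]-\frac1N\sum_{l=1}^Ny(x^{(l)})\phi_{x^{(l)}}.$$
*With probability at least $1-n^{-9}$,*
$$\|\mathcal PW\|_\infty\lesssim\sqrt{\frac{\kappa\mu_0rn\log n}N}+\frac{\mu_0rn\log n}N,\qquad\|W\|_{\rm op}\lesssim\sqrt{\frac{\kappa n}N}+\frac{n\log n}N.$$

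*Proof.* Up to sign, $(\mathcal PW)(e)$ is the centered empirical mean of $y(x)\langle\mathcal P\phi_e,\phi_x\rangle$. Only the block containing $e$ contributes. By Eq. (10), this variable has magnitude at most $2\mu_0rn$ and second moment at most $2\kappa\mu_0rn$. Bernstein's inequality and a union bound give the first estimate.

For the second estimate, we use two published results.

- If a $d_1\times d_2$ matrix has independent centered Gaussian entries, then its expected norm is $\lesssim\sqrt{v_1}+\sqrt{v_*\log\min(d_1,d_2)}$. Here $v_1$ is the largest row or column sum of the variances, and $v_*$ is the largest variance [2, Theorem 3.1].
- Let $S$ be the supremum of a countable family of sums of centered functions of an i.i.d. sample. If the summands are bounded by $\beta$ and each sum has variance at most $v$, then $S\le2\mathbb ES+\sqrt{2vt}+2\beta t$ with probability at least $1-e^{-t}$ [3].

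Fix a block, transposing it if necessary so that $n_a\le n_b$. Let $\xi_l$ be the matrix with the single entry $y(x^{(l)})$ at position $(x_a^{(l)},x_b^{(l)})$. Put $S=\|\sum_l(\xi_l-\mathbb E\xi_l)\|$. Symmetrization gives $\mathbb ES\lesssim\mathbb E\|\sum_lg_l\xi_l\|$, where the $g_l$ are independent standard Gaussians.

Given the draws, the latter matrix has independent Gaussian entries, whose variances are at most the numbers of draws at those positions. The maximum of at most $n^2$ binomial variables with means at most $\mu$ has expectation $\lesssim\mu+\log n$. The first result therefore yields
$$\mathbb ES\lesssim\sqrt{\frac{\kappa N}{n_a}+\log n}+\sqrt{\Big(\frac{\kappa N}{n_an_b}+\log n\Big)\log n_a}\lesssim\sqrt{\frac{\kappa N}{n_a}}+\log n.$$

For unit vectors $p,q$, we have $|p^T\xi_lq|\le1$ and $\mathbb E(p^T\xi_lq)^2\le\kappa/(n_an_b)$. Apply the second result with $\beta=2$, $v=\kappa N/(n_an_b)$ and $t=11\log n$. Multiplying by $\sqrt{n_an_b}/N$ and taking a union bound over the three blocks completes the proof. ∎

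### B.3 The certificate

Condition A0 implies A1 with parameter $\mu_0\sqrt r$, so we may assume $\mu_1\le\mu_0\sqrt r$. Put $\ell=\lceil\log_4(12n^2)\rceil$. For a large universal constant $c_1$, form disjoint batches of draws of sizes
$$N_t=\big\lceil c_1\kappa L^2rn\,(2^{-t}\mu_1^2+\mu_0\log n)\big\rceil,\qquad t=1,\dots,\ell.$$
Their total size is at most $m$ if $c_0$ is large enough.

Fix a deterministic triple $Z_0$. Given $Z_{t-1}$, let $y_t$ be its function from Lemma 3. Form $W_t$ from $y_t$ and batch $t$ as in Lemma 4, and set $Z_t=\mathcal PW_t$.

The function $y_t$ depends only on earlier batches, so Lemma 4 applies conditionally after rescaling. Our choice of $N_t$, together with $\mu_1\sqrt r\le\mu_0r$, gives the following with probability at least $1-\ell n^{-9}$. For all $t$,
$$\|Z_t\|_\infty\le4^{-t}\|Z_0\|_\infty,\qquad\|W_t\|_{\rm op}\le\frac{2^{-t}\|Z_0\|_\infty}{2\mu_1\sqrt r}.$$

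Let $H\in\mathcal S$ be any triple for which $\mathrm{Pair}(H)$ vanishes on $\Omega$, and put $h=\|\mathcal P^\perp H\|_{\rm nuc}$. The empirical part of $W_t$ is orthogonal to $H$, so
$$\langle Z_{t-1},H\rangle=\langle W_t,H\rangle=\langle Z_t,H\rangle+\langle W_t,\mathcal P^\perp H\rangle.$$
We sum over $t$ and use $|\langle Z_\ell,H\rangle|=|\langle Z_\ell,\mathcal PH\rangle|\le3\|Z_\ell\|_\infty\|\mathcal PH\|_\infty$. This gives
$$|\langle Z_0,H\rangle|\le\|Z_0\|_\infty\Big(\frac h{2\mu_1\sqrt r}+\frac{\|\mathcal PH\|_\infty}{4n^2}\Big).\tag{11}$$

Let $G$ be the triple with blocks $\sqrt{n_an_b}\,\mathbf{UV}^T$. We run the argument, with the same batches, from $Z_0=G$ and from every $Z_0=\mathcal P\phi_e$. The total failure probability is at most $(3n^2+1)\ell n^{-9}\le n^{-3}$.

Since $\|\mathcal P\phi_e\|_\infty\le n^2$, maximizing Eq. (11) over $e$ and rearranging gives
$$\|\mathcal PH\|_\infty\le\frac{n^2h}{\mu_1\sqrt r}.\tag{12}$$
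By A1, $\|G\|_\infty\le\mu_1\sqrt r$. Eqs. (11) and (12) then give $|\langle G,H\rangle|\le3h/4$. The subgradient inequality for the nuclear norm yields
$$\|(\mathbf A,\mathbf B,\mathbf C)+H\|_{\rm nuc}-\|(\mathbf A,\mathbf B,\mathbf C)\|_{\rm nuc}\ge\langle G,H\rangle+h\ge h/4.$$
If $h=0$, then $H=0$ by Eq. (12). Hence the true triple is the unique minimizer. ∎

## C Proof of Theorem 3

**Choosing the probabilities.** The vector $\boldsymbol\lambda'=\boldsymbol\lambda/(1-\gamma)$ has $\gamma(\boldsymbol\lambda')=0$. Therefore $\sum_c(\lambda_c')^2+2\lambda_1'\lambda_2'\lambda_3'=1$. Put
$$t_c=\lambda_a'\lambda_b'/\lambda_c',\qquad p_c=t_c/(1+t_c).$$
The preceding identity reads $t_1t_2+t_2t_3+t_3t_1+2t_1t_2t_3=1$, which is equivalent to $p_1+p_2+p_3=1$. Since $t_at_b=(\lambda_c')^2$, we also have
$$\sqrt{\frac{p_ap_b}{(1-p_a)(1-p_b)}}\le\lambda_c.\tag{13}$$

If $\gamma<0$, these inequalities are strict, and we perturb $p$ to a positive rational probability vector that still satisfies them. If $\boldsymbol\lambda=(\frac12,\frac12,\frac12)$, then $p_c=1/3$. In these two cases, set $q_c=p_c$. In the remaining cases, choose rational $q_c\in(0,1)$ such that $p_c/q_c$ and $(1-p_c)/(1-q_c)$ lie in $[\kappa^{-1},\kappa]$.

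**Marking the pairs.** Let $d$ be a common denominator of the $q_c$, and choose $I_c\subset\mathbb Z_d$ of size $q_cd$. On the set $\Gamma=\mathbb Z_d\times\mathbb Z_d^w$, of size $N=d^{w+1}$, define symmetric matrices
$$\mathbf K_c\big((u_0,u),(v_0,v)\big)=\mathbb 1[u_0+v_0+u\cdot v\in I_c].$$
All row and column means of $\mathbf K_c$ equal $q_c$.

Let $\omega$ be a primitive $d$-th root of unity. For nonzero $\xi\in\mathbb Z_d$, the $d\times d$ matrix $(\omega^{\xi uv})_{u,v}$ has norm $\sqrt{d\gcd(\xi,d)}\le d/\sqrt2$. Expanding $\mathbb 1_{I_c}$ in characters and taking tensor powers gives
$$\|\mathbf K_c-q_c\mathbf 1\mathbf 1^T\|/N\le d\,2^{-w/2}.$$
Choose $w$ so that the right side is at most $\lambda_c\min(q_c,1-q_c)$ for every $c$. A uniform point of either $\{\mathbf K_c=1\}$ or $\{\mathbf K_c=0\}$ then has uniform marginals and maximal correlation at most $\lambda_c$.

**The distribution.** Let each index have two components, $x_a=(x_{ab},x_{ac})\in\Gamma^2$, and put $z_c=\mathbf K_c(x_{ab},x_{ba})$. To sample from $\pi$, first choose $(z_1,z_2,z_3)$ to be the $c$-th unit vector with probability $p_c$. Then choose the three pairs $(x_{ab},x_{ba})$ independently and uniformly, subject to these values.

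Because the row and column sums are constant, $(x_{ac},x_{bc})$ is uniform and independent of $(x_{ab},x_{ba})$. The density of $(x_a,x_b)$ is thus $p_c/q_c$ where $z_c=1$, and $(1-p_c)/(1-q_c)$ elsewhere. So $\pi$ is $\kappa$-balanced, and it is pairwise uniform when $q=p$.

**The correlations.** Condition on $x_c$. This does not change the law of $z$, again because the row and column sums are constant. Take functions $f(x_a)$ and $g(x_b)$, and condition further on $\mathcal F=(x_{ac},x_{bc})$. This determines $z_a$ and $z_b$, and hence $z_c$. By the choice of $w$,
$$\mathbb E\,\mathrm{Cov}(f,g\mid\mathcal F)\le\lambda_c\sqrt{\mathbb E\,\mathrm{Var}(f\mid\mathcal F)\;\mathbb E\,\mathrm{Var}(g\mid\mathcal F)}.$$

The conditional means $\bar f$ and $\bar g$ depend only on $x_{ac}$ and $x_{bc}$, respectively. Given $z$, these two variables are independent, with laws depending only on $z_b$ and $z_a$, respectively. Their maximal correlation is therefore at most that of the bits $z_a,z_b$, which is the left side of Eq. (13). Hence
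$$\mathrm{Cov}(\bar f,\bar g)\le\lambda_c\sqrt{\mathrm{Var}\,\bar f\;\mathrm{Var}\,\bar g}.$$
Adding the two bounds and applying Cauchy–Schwarz shows that $\pi$ is $\boldsymbol\lambda$-dependent.

**The tensor.** The function $T_x=z_1+z_2+z_3-1$ is a nonzero pairwise interaction tensor that vanishes on the support of $\pi$. Its representation in $\mathcal S$ has some finite rank and incoherence parameters $r,\mu_0,\mu_1$.

For any multiple $n$ of $N^2$, replace each index by $n/N^2$ copies and split the probabilities equally. This preserves balancedness, maximal correlations, membership in $\mathcal S$, ranks and incoherence parameters. ∎
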